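# First-Moment Optimizers Converge on Lipschitz Nonconvex Losses with a Jittered Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-buffer form of AMAdam moves along $m/\sqrt{|m|}$, where $m$ is the momentum. Like Signum and exact Muon without Nesterov look-ahead, it follows a subgradient of $\|m\|^q/q$ for some norm and some $q\in[1,2]$. We analyse this whole family on Lipschitz, nonsmooth, nonconvex losses that are bounded below, given unbiased gradients with a bounded $2q$-th moment. The initial state is slightly randomized, and each learning rate is multiplied by an independent nonnegative variable with mean one and finite variance.

If this variable satisfies Cramér's condition, every method in the family, suitably tuned, finds a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$ in $O(dG^2\Delta\,\delta^{-1}\varepsilon^{-3})$ steps, plus a term of lower order in $\varepsilon$. Here $d$ is the dimension, $G$ the gradient bound and $\Delta$ the initial gap. The constant depends only on the law of the multiplier, and an arbitrarily small uniform jitter qualifies. If Cramér's condition fails, Signum has no uniform guarantee even in dimension two. For the $\ell_\infty$ geometry, we match the leading term with a lower bound for all stochastic gradient algorithms, provided $\varepsilon\lesssim\Delta/\delta\le G$ and $d\gtrsim\log(G/\varepsilon)$. The convergence proof uses an entropy balance in place of a regret bound.

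**Keywords:** Stochastic Gradient Descent, Adaptive Momentum, Learning Rate, Nonsmooth Optimization, Entropy

## 1 Introduction

Adam [2] stores two vectors besides the parameters. Kabiri, Ghanou, Khalifi and Casalino [1] proposed AMAdam, which replaces the second moment by the absolute value of the first in order to save memory and hyperparameters. Signum [3] and Muon [4] also compute their steps from the momentum alone. The question behind these methods is whether one momentum vector is enough to optimize nonsmooth, nonconvex losses such as those of neural networks.

The theorem in [1] does not answer this question. It treats convex losses and a momentum coefficient that tends to zero, and it relies on a running maximum, which is a second buffer.

The main general tool for nonsmooth losses, online-to-nonconvex conversion [7, 8], does not answer it for the whole family either. It needs an update rule with small regret, whereas Signum and Muon are follow-the-leader rules with linear regret [10]. It also needs a specific randomization, such as an exponentially distributed learning rate.

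We use a different property of these methods. Every iteration multiplies volumes in parameter–momentum space by exactly $\beta^d$, whatever the loss is. This limits how strongly the loss can exploit the state of the optimizer.

Our contributions are the following.

- **Convergence of the whole family.** Theorem 1 gives the rate $\delta^{-1}\varepsilon^{-3}$, with linear dependence on $d$, for every norm and every $q\in[1,2]$. It requires a slightly random start, momentum close to one, and a learning-rate multiplier that satisfies Cramér's condition.
- **The exact amount of randomness.** For Signum with independent, identically distributed multipliers, Cramér's condition is also necessary for a guarantee that is uniform over Lipschitz losses (Theorem 2).
- **A lower bound for all optimizers.** In the $\ell_\infty$ geometry and the parameter range given in the abstract, no stochastic gradient algorithm improves on the leading term of Theorem 1, however much memory it uses (Theorem 3).

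Section 2 reviews earlier work. Section 3 presents the method and its guarantee, and Section 4 states the lower bounds. Section 5 discusses limitations and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

**Notation.** Gradients are measured in a norm $\|\cdot\|$ on $\mathbb R^d$, and parameters in the dual norm $\|\cdot\|_*$. We write $x_+=\max(x,0)$. A point $\theta$ is *$(\delta,\varepsilon)$-stationary* for a Lipschitz function $f$ if some convex combination of Clarke subgradients at points $\theta'$ with $\|\theta'-\theta\|_*\le\delta$ has norm at most $\varepsilon$ [5, 6].

### 2.1 AMAdam

Two updates appear in [1]. Algorithm 1 there divides the momentum by the square root of its running maximum. Equation (7) and Table 2 there divide by $\sqrt{|m_t|}$ itself. Only the second form saves a buffer. It is the form we study, without bias correction and with the stabilizing constant set to zero.

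### 2.2 Online-to-nonconvex conversion

Cutkosky, Mehta and Orabona [7] obtained the optimal Euclidean complexity $O(G^2\Delta\delta^{-1}\varepsilon^{-3})$ by querying the gradient at a uniformly random point of each step. Zhang and Cutkosky [8], the closest earlier work, replaced this by an exponential multiplier on the learning rate. Both devices make the observed directional derivative an exactly unbiased estimate of the change in loss. This identity fails for a small jitter. Table 1 lists the methods that have been built on it.

**Table 1** Methods with guarantees on nonsmooth nonconvex losses.

| Method | Advantage | Requirement |
|---|---|---|
| Momentum SGD [8] | Dimension-free, one buffer | Linear update, exponential multiplier |
| Clipped Adam [9] | Coordinate-wise adaptivity | Second moment, exponential multiplier |
| Pion, Leon [10] | Spectral geometry | Second-moment matrix |
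| StoSignSGD [11] | Sign-valued steps | Random signs, running maximum |
| Finite Newton–Schulz Muon [12] | Spectral geometry | Smoothed polar factor |
| This paper | Exact directions, any norm, any Cramér multiplier | Factor $d$, random start |

### 2.3 Negative results

Sign descent can fail on convex Lipschitz losses [13]. Parshakova et al. [14] extend this to Signum and Muon with a fixed momentum coefficient; see also [15] for Muon on nonsmooth problems. This does not conflict with Theorem 1, in which the coefficient depends on the target accuracy.

### 2.4 Tools

The energy "loss plus a convex function of the momentum" comes from Hamiltonian descent [16] and Lion-$\mathcal K$ [17]. The conformally symplectic structure of momentum methods is well known [18]. Bounding a bias by a mutual information follows Russo and Zou [19], and randomizing integration times to avoid resonance is classical in Hamiltonian Monte Carlo [20].

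The example in Theorem 2 uses the two diagonal directions of [13]. Theorem 3 combines a hidden path [21], rarely revealed gradients [22] and string guessing in $\ell_\infty$ [23].

## 3 First-Moment Descent with a Random Learning Rate

Fix $q\in[1,2]$ and put $K(m)=\|m\|^q/q$. Let $\phi(m)$ be a measurable choice of subgradient of $K$. Then $\|\phi(m)\|_*\le\|m\|^{q-1}$, with the convention $0^0=1$.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is Lipschitz and $f(0)-\inf f\le\Delta$. The oracle $g(\theta,\zeta)$ is jointly measurable and satisfies
$$\mathbb E\,g(\theta,\zeta)=\nabla f(\theta)\ \text{ for almost every }\theta,\qquad \mathbb E\|g(\theta,\zeta)\|^{2q}\le G^{2q}\ \text{ for every }\theta .$$

Exact gradients are allowed. The learning rate is multiplied by independent copies of a variable $s\ge0$ with $\mathbb Es=1$ and $\mathbb Es^2<\infty$.

**Algorithm 1** First-moment descent.

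> **Require:** accuracies $\delta,\varepsilon$, learning rate $\alpha>0$, integers $T\ge N\ge2$, initialization scale $\lambda\in(0,1]$. Set $\beta=1-1/N$.
>
> Draw $\theta_0$ uniformly from $\{\|\theta\|_*\le\lambda\delta\varepsilon/G\}$ and $m_0$ uniformly from $\{\|m\|\le\lambda\varepsilon\}$.
>
> **for** $t=1,\dots,T$ **do**
>
> $\qquad g_t=g(\theta_{t-1},\zeta_t)$
>
> $\qquad m_t=\beta m_{t-1}+g_t$
>
> $\qquad \theta_t=\theta_{t-1}-\alpha s_t\,\phi(m_t)$
>
> **return** $\theta_\tau$, with $\tau$ uniform on $\{N,\dots,T\}$.

All draws are independent. The usual factor $1-\beta$ in front of $g_t$ has been absorbed into $\alpha$ by homogeneity.

**Table 2** Instances of Algorithm 1.

| Method | Gradient norm | $q$ | $\phi(m)$ |
|---|---|---|---|
| Momentum SGD | $\ell_2$ | $2$ | $m$ |
| One-buffer AMAdam | $\ell_{3/2}$ | $3/2$ | $m/\sqrt{\mathrm{abs}(m)}$ |
| Signum | $\ell_1$ | $1$ | $\mathrm{sign}(m)$ |
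| Muon | nuclear | $1$ | polar factor of $m$ |

### 3.1 Mathematical intuition and motivation

An iteration first scales $m$ by $\beta$. It then translates $m$ by a function of $\theta$, and $\theta$ by a function of $m$. Both translations preserve volume, even when the functions are discontinuous. So an iteration lowers the entropy of $(\theta,m)$ by at most $d\log(1/\beta)\approx d/N$.

Randomness raises the entropy, but the entropy can only grow logarithmically in time. On average, each random step therefore produces only about $d/N$ of it. This forces the law of the state to be almost invariant under shifts along the update direction. The gradient at the start of a step then predicts the expected change in loss, as it would for a smooth function.

The multiplier must detect oscillations of the law at every high frequency. Let $\chi(w)=\mathbb Ee^{iws}$. *Cramér's condition* is
$$\limsup_{w\to\infty}|\chi(w)|<1. \tag{1}$$
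Define
$$\gamma=\inf_{w\ne0}\frac{1-|\chi(w)|^2}{\min(w^2,1)},\qquad \kappa=\frac{(\mathbb Es^2)^2}{\gamma}\ge1. \tag{2}$$
Condition (1) implies $\gamma>0$. Indeed, $|\chi(w)|=1$ at some $w\neq0$ would make $|\chi|$ periodic, and $1-|\chi(w)|^2\sim\mathrm{Var}(s)\,w^2$ near zero.

**Theorem 1 (Convergence).** *Suppose that Assumption 1 and condition (1) hold. Let $\delta>0$ and $0<\varepsilon\le G$. Choose*
$$N=\Big\lceil\frac{10^6\kappa dG^2}{\varepsilon^2}\Big\rceil,\qquad W=G\sqrt{\kappa dN},\qquad \alpha=\frac{\delta}{200\,N\,W^{q-1}},\qquad T\ge10^6N\Big(\frac{\Delta}{\delta\varepsilon}+\log\frac N\lambda\Big).$$
*Then the output of Algorithm 1 is $(\delta,\varepsilon)$-stationary with probability at least $1/2$. The number of steps required is*
$$O\Big(\frac{\kappa\,dG^2\Delta}{\delta\varepsilon^3}+\frac{\kappa\,dG^2}{\varepsilon^2}\log\frac{\kappa dG}{\lambda\varepsilon}\Big).$$

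The proof is in Appendix A. The constants have not been optimized.

### 3.2 Efficiency and characteristics

Each step uses one gradient, one evaluation of $\phi$ and one random scalar. The only buffer is $m_t$. The size of the initial perturbation enters the bound only through a logarithm.

For an exponential multiplier, $\gamma=1/2$ and $\kappa=8$. For $s$ uniform on $[1-\rho,1+\rho]$ with $0<\rho\le1$, the inequality $(\sin y/y)^2\le(1+y^2/3)^{-1}$ gives $\gamma\ge\rho^2/4$, and hence
$$\kappa\le8/\rho^2 .$$
Any fixed jitter therefore preserves the rate. To our knowledge, this is new even for momentum SGD.

A regret bound cannot give Theorem 1. In dimension one, an online adversary can answer $g_t=-\mathrm{sign}(m_{t-1})$. The direction $-\mathrm{sign}(m_{t-1})$ then loses $1$ in every round, while the direction $0$ loses nothing. Our proof uses the fact that a fixed loss sees the past only through the current parameters.

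## 4 Hard Instances

In this section, gradients are measured in $\ell_1$, parameters in $\ell_\infty$, and $q=1$. Algorithm 1 is then Signum.

### 4.1 Small dimension

**Theorem 2 (Cramér's condition is necessary).** *Let $d=2$, $G=28$, $\Delta=4$, $\delta=1/4$ and $\varepsilon=1$. Fix any $\alpha,N,T,\lambda$. Suppose that either*

*(a) the law of $s$ violates (1), or*

*(b) $s$ is uniform on $[1-\rho,1+\rho]$, $\alpha\le1/2$ and $T\le1/(400\rho^2)$.*

*Then there is a loss satisfying Assumption 1 with exact gradients on which, with probability at least $9/16$, none of the Signum iterates $\theta_0,\dots,\theta_T$ is $(\delta,\varepsilon)$-stationary.*

For Signum there are thus only two possibilities. Under (1) it attains the rate $\delta^{-1}\varepsilon^{-3}$. Without (1), no tuning and no horizon succeed with probability $1/2$ on the whole class. Constant multipliers, and all multipliers with finitely many values, fall in the second case. Part (b) shows that the factor $\rho^{-2}$ cannot be improved when $\alpha\le1/2$.

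### 4.2 Large dimension

**Theorem 3 (Lower bound for all algorithms).** *There are absolute constants $c,C>0$ with the following property. Suppose that $C\varepsilon\le\min(\Delta/\delta,G)$ and $d\ge C\log(G/\varepsilon)$. Consider any randomized algorithm whose only access to the loss is at most*
$$c\,\frac{dG^2}{\varepsilon^3}\,\min\Big(\frac\Delta\delta,\,G\Big)$$
*calls to the stochastic gradient oracle. On some instance satisfying Assumption 1, its output is $(\delta,\varepsilon)$-stationary with probability less than $1/2$.*

When also $\Delta\le G\delta$, this matches the leading term of Theorem 1 in all of $d,G,\Delta,\delta,\varepsilon$, for any fixed Cramér multiplier. In this range, a second moment or any other stored statistic can improve that term by at most a constant factor. Theorems 2 and 3 are proved in Appendix B.

## 5 Discussion

**Hyperparameters.** Theorem 1 takes $1-\beta$ of order $\varepsilon^2/(\kappa dG^2)$, which is far smaller than practical values. It is a worst-case guarantee, and we report no experiments.

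**Dimension.** We prove the factor $d$ optimal only in the $\ell_\infty$ geometry. In the Euclidean and spectral geometries, the methods of [7, 8, 10, 12] have a better dependence on dimension.

**Coordinate-wise adaptivity.** Theorem 3 concerns the class defined by $\mathbb E\|g\|_1^2\le G^2$. Adam can have a better guarantee on smaller classes with a fixed bound for each coordinate [9].

**Variants.** The theorem does not cover Nesterov look-ahead, Lion with two different coefficients, weight decay or approximate polar factors. Look-ahead makes the parameter step depend directly on the current gradient, which breaks the volume identity.

## 6 Conclusion and Future work

With a slightly random start, a jittered learning rate and momentum close to one, a single buffer is enough for AMAdam, Signum and Muon to find stationary points of Lipschitz losses. For Signum we have identified exactly which independent multipliers work, and shown that the leading term of the rate is optimal in the range of Section 4.2.

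It remains to extend the matching lower bound to $\Delta>G\delta$, to find the true dimension dependence of AMAdam and Muon, and to decide whether Cramér's condition is necessary when $q>1$.

## 7 Appendix A: Convergence Proof

Write $H$ for differential entropy, and $\mathsf d(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ for the Hellinger distance between densities. A bounded density with a finite first moment has finite entropy.

**Lemma 1.** *The following standard facts hold.*

*(a) $\mathsf d(p,p')^2\le\mathrm{KL}(p\,\|\,p')$.*

*(b) $\big|\int\psi\,(p-p')\big|\le\mathsf d(p,p')\big(\|\psi\|_{L^2(p)}+\|\psi\|_{L^2(p')}\big)$.*

*(c) If $Y$ has a density on $\mathbb R^d$ and the unit ball of a norm $|\cdot|$ has volume $V$, then $H(Y)\le\log V+d\log(e\,\mathbb E|Y|)$.*

*Proof.* Part (a) follows from $\log x\le2(\sqrt x-1)$. For (b), factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy–Schwarz. For (c), use nonnegativity of the divergence from the density $e^{-|y|/b}/(V\,d!\,b^d)$ with $b=\mathbb E|Y|/d$, together with $d!\le d^d$. ∎

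**Lemma 2.** *Let $p$ be a bounded density and $S_\omega$ a random volume-preserving bijection. Put $p_\omega=p\circ S_\omega^{-1}$ and $\bar p=\mathbb E\,p_\omega$. If $p$ and $\bar p$ have finite first moments, then*
$$\mathbb E\,\mathsf d(p_\omega,\bar p)^2\le H(\bar p)-H(p).$$

*Proof.* The density $\bar p$ is bounded and $H(p_\omega)=H(p)$. Hence $\mathbb E\,\mathrm{KL}(p_\omega\|\bar p)=H(\bar p)-H(p)$. Apply Lemma 1(a). ∎

By Fubini's theorem, the bijections
$$(\theta,m)\mapsto(\theta,\,m+g(\theta,\zeta)),\qquad(\theta,m)\mapsto(\theta-\alpha s\phi(m),\,m)$$
preserve volume. By induction, all the pairs $(\theta_t,m_t)$ and $(\theta_{t-1},m_t)$ have bounded densities and finite first moments. In particular, $f$ is almost surely differentiable at each iterate and the oracle is unbiased there. Also $\|\nabla f\|\le G$ almost everywhere.

Define the entropy produced by the two random maps:
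$$I_t=H(\theta_{t-1},m_t)-H(\theta_{t-1},\beta m_{t-1}),\qquad J_t=H(\theta_t,m_t)-H(\theta_{t-1},m_t).$$
Both are nonnegative by Lemma 2. From now on, the parameters are those of Theorem 1.

**Lemma 3.** $\sum_{t=1}^T(I_t+J_t)\le3dT/N$.

*Proof.* Scaling $m$ by $\beta$ adds $d\log\beta$ to the entropy. The sum therefore equals
$$H(\theta_T,m_T)-H(\theta_0,m_0)+dT\log(1/\beta),$$
and $\log(1/\beta)\le2/N$.

We have $\mathbb E\|m_t\|\le\varepsilon+NG\le2NG$. Since $W\ge G$, it follows that
$$\mathbb E\|\theta_T\|_*\le\delta+\alpha T(2NG)^{q-1}\le\delta+\delta T/100\le\delta T.$$
Subadditivity of entropy, Lemma 1(c) and $G/\varepsilon\le\sqrt N/1000$ give
$$H(\theta_T,m_T)-H(\theta_0,m_0)\le d\log\frac{eTG}{\lambda\varepsilon}+d\log\frac{2eNG}{\lambda\varepsilon}\le d\Big(\log\frac TN+4\log\frac N\lambda\Big).$$
This is at most $dT/N$, because $\log y\le y/2$ and $T/N\ge8\log(N/\lambda)$. ∎

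Put
$$a_t=(\mathbb E\|m_t\|^q)^{1/q},\qquad b_t=(a_{t-1}+G)^{q-1}.$$
Given the history before step $t$, the $L^{2q}$ norm of $\|m_t\|$ is at most $\|m_{t-1}\|+G$. Apply the conditional Hölder inequality, and then Jensen's inequality with $2q-2\le q$. This gives
$$\mathbb E\|m_t\|^{2q-2}\le b_t^2,\qquad \mathbb E\big[\|g_t\|^2\|m_t\|^{2q-2}\big]\le G^2b_t^2. \tag{3}$$

**Lemma 4.** $\ \mathbb E\langle g_t,\phi(m_t)\rangle\le\mathbb E\langle\nabla f(\theta_{t-1}),\phi(m_t)\rangle+2Gb_t\sqrt{I_t}$.

*Proof.* Let $p_\zeta$ be the density of $(\theta_{t-1},m_t)$ given $\zeta_t=\zeta$, and let $\bar p=\mathbb Ep_\zeta$. Put $\psi_\zeta(\theta,m)=\langle g(\theta,\zeta),\phi(m)\rangle$.

The first expectation in the statement is $\mathbb E\int\psi_\zeta p_\zeta$. By unbiasedness, the second is $\mathbb E\int\psi_\zeta\bar p$. By (3), both $\mathbb E\int\psi_\zeta^2p_\zeta$ and $\mathbb E\int\psi_\zeta^2\bar p$ are at most $G^2b_t^2$. Lemma 2 gives $\mathbb E\,\mathsf d(p_\zeta,\bar p)^2\le I_t$. Apply Lemma 1(b), and then Cauchy–Schwarz in $\zeta$. ∎

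The next lemma takes the place of smoothness.

**Lemma 5.**
$$\mathbb E\langle\nabla f(\theta_{t-1}),\phi(m_t)\rangle\le\frac{\mathbb Ef(\theta_{t-1})-\mathbb Ef(\theta_t)}{\alpha}+5Gb_t\sqrt{\kappa J_t}.$$

*Proof.* For $r\ge0$, let $p_r$ be the density of $(\theta_{t-1}-r\alpha\phi(m_t),\,m_t)$. Thus $p_r(\theta,m)=p_0(\theta+r\alpha\phi(m),m)$.

Let $u(\xi,m)$ be the unitary Fourier transform of $\sqrt{p_0}$ in the variable $\theta$. The transform of $\sqrt{p_r}$ is $e^{irw}u$, where $w=\alpha\langle\xi,\phi(m)\rangle$. Let $\nu$ be the law of $w$ under the probability density $|u|^2$. Plancherel's theorem gives
$$\mathsf d(p_r,p_0)^2=\int|e^{irw}-1|^2\,d\nu,\qquad \mathbb E\big\|\sqrt{p_s}-\mathbb E\sqrt{p_s}\big\|_{L^2}^2=\int(1-|\chi(w)|^2)\,d\nu .$$
The mean minimizes the expected squared distance. So the second quantity is at most $\mathbb E\,\mathsf d(p_s,\mathbb Ep_s)^2$, which is at most $J_t$ by Lemma 2. By (2),
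$$\int\min(w^2,1)\,d\nu\le J_t/\gamma.$$
Since $|e^{irw}-1|\le(r+2)\min(|w|,1)$, we obtain
$$\mathsf d(p_r,p_0)\le(r+2)\sqrt{J_t/\gamma}\qquad\text{for every }r\ge0. \tag{4}$$

Now put $\psi(\theta,m)=\langle\nabla f(\theta),\phi(m)\rangle$. The loss is absolutely continuous along each line. For each $r$, it is almost surely differentiable at $\theta_{t-1}-r\alpha\phi(m_t)$, because this point has a density. By Fubini's theorem,
$$\frac{\mathbb Ef(\theta_{t-1})-\mathbb Ef(\theta_t)}\alpha=\mathbb E\int_0^s\Big(\int\psi\,p_r\Big)dr .$$
All the $p_r$ have the same $m$-marginal, so (3) gives $\|\psi\|_{L^2(p_r)}\le Gb_t$. By Lemma 1(b), inequality (4) and $\mathbb Es=1$, the right side differs from $\int\psi p_0$ by at most
$$2Gb_t\sqrt{J_t/\gamma}\;\mathbb E\int_0^s(r+2)\,dr=Gb_t\sqrt{J_t/\gamma}\,(\mathbb Es^2+4)\le5Gb_t\sqrt{\kappa J_t}.\qquad∎$$

**Lemma 6.** *The quantity $A=\big(\frac1T\sum_{t=0}^Ta_t^q\big)^{1/q}$ is at most $23W$.*

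*Proof.* Convexity of $K$ gives
$$K(m_t)\le K(\beta m_{t-1})+\langle g_t,\phi(m_t)\rangle\le\beta K(m_{t-1})+\langle g_t,\phi(m_t)\rangle.$$
Take expectations and use Lemmas 4 and 5. Since $2\sqrt I+5\sqrt{\kappa J}\le\sqrt{29\kappa(I+J)}$,
$$\frac{a_t^q}q\le\beta\,\frac{a_{t-1}^q}q+\frac{\mathbb Ef(\theta_{t-1})-\mathbb Ef(\theta_t)}\alpha+Gb_t\sqrt{29\kappa(I_t+J_t)}.$$

We have $\mathbb Ef(\theta_0)-\inf f\le\Delta+\delta\varepsilon$. The inequalities of Jensen and Minkowski give $\frac1T\sum_tb_t^2\le(A+G)^{2q-2}$. Sum over $t$, multiply by $N/T$, and apply Cauchy–Schwarz and Lemma 3:
$$\frac{A^q}q\le\frac NT\,\frac{a_0^q}q+\frac{N(\Delta+\delta\varepsilon)}{\alpha T}+\sqrt{87}\,W(A+G)^{q-1}.$$
The first term is at most $W^q/q$. Since $N/W\le1500/\varepsilon$, the choices of $\alpha$ and $T$ make the second term at most $W^q$. Therefore $y=A/W$ satisfies
$$y^q\le3+19(y+1)^{q-1}.$$
If $y\ge1$, dividing by $y^{q-1}$ gives $y\le22+19/y$. Hence $y\le23$. ∎

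**Proof of Theorem 1.** Since $T\ge2N$, Lemma 6 gives
$$\mathbb E\|m_{\tau-j}\|\le2A\le46W\qquad(0\le j\le N). \tag{5}$$
Let $Z=\sum_{j<N}\beta^j\ge N/2$, and consider the convex combination
$$v=\frac1Z\sum_{j=0}^{N-1}\beta^j\nabla f(\theta_{\tau-j-1}).$$
With $e_t=g_t-\nabla f(\theta_{t-1})$, the momentum recursion gives
$$Zv=m_\tau-\beta^Nm_{\tau-N}-\sum_{j=0}^{N-1}\beta^je_{\tau-j}.$$

By John's theorem [24], there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. The $e_t$ are martingale differences with $\mathbb E|e_t|^2\le G^2$, and $\tau$ is independent of them. The last sum therefore has expected norm at most $G\sqrt{dN}\le W$. Together with (5),
$$\mathbb E\|v\|\le\frac2N(46+46+1)W\le\frac{186}{1000}\,\varepsilon<\frac\varepsilon4.$$

Every point used in $v$ lies within distance
$$R=\alpha\sum_{j<N}s_{\tau-j}\|m_{\tau-j}\|^{q-1}$$
of $\theta_\tau$. Since $s_t$ is independent of $m_t$, (5) gives $\mathbb ER\le46\,\alpha NW^{q-1}<\delta/4$. By Markov's inequality, $\|v\|\le\varepsilon$ and $R\le\delta$ hold together with probability at least $1/2$. ∎

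## 8 Appendix B: Proofs of the Lower Bounds

We use the following consequence of the gradient formula for the Clarke subdifferential. Suppose that $\|v\|_\infty\le1$ and that $\langle\nabla f,v\rangle\le-c$ almost everywhere on an open set containing the closed $\delta$-ball about $\theta$. Then $\theta$ is not $(\delta,\varepsilon)$-stationary for any $\varepsilon<c$.

### 8.1 Proof of Theorem 2

Let $\Psi$ be continuous and $1$-periodic, with $\Psi(0)=0$, slope $1$ on $(0,7/8)$ and slope $-7$ on $(7/8,1)$. For $L\ge1$ and $c\in[0,1)$, define
$$f(x,y)=(x+y+2)_++\frac2L\,\Psi\big(L(x-y)+c\big).$$
Then $\|\nabla f\|_1\le28$ and $f(0)-\inf f\le4$. On $\{x+y>-2\}$ the gradient is $(3,-1)$ or $(-13,15)$. Both have coordinate sum $2$, so no point with $x+y\ge-1/2$ is $(1/4,1)$-stationary. The initial point lies in this region.

Call $L(x-y)+c \bmod 1$ the *phase*. While the phase stays in $(0,7/8)$, every gradient is $(3,-1)$. Since $\|m_0\|_1\le1$, every subsequent momentum has sign $(1,-1)$. Step $t$ then preserves $x+y$ and lowers the phase by $2\alpha Ls_t$.

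We claim that some $L\ge1$ satisfies
$$\mathbb P\Big(\mathrm{dist}\Big(2\alpha L\sum_{i\le t}s_i,\ \mathbb Z\Big)<\frac1{16}\ \text{ for all }t\le T\Big)\ge\frac34. \tag{6}$$
Given this, averaging over $c$ provides a value for which the initial phase lies in $[1/16,13/16]$ with probability at least $3/4$. The two events are independent. On their intersection the phase never leaves $(0,7/8)$, which proves the theorem.

*Case (a).* There are $w_n\to\infty$ with $\chi(w_n)\to z$ and $|z|=1$. Hence $\mathbb E|e^{iw_ns}-z|^2\to0$. For every integer $l\ge1$,
$$\mathbb E|e^{ilw_ns}-1|\le l\,\mathbb E|e^{iw_ns}-z|+|z^l-1|.$$
Choose $l$ so that $z^l$ is close to $1$, and then take $n$ large. This gives $w\ge4\pi\alpha$ with $\mathbb E|e^{iws}-1|\le1/(16T)$. Set $L=w/(4\pi\alpha)$. Since $\mathrm{dist}(x,\mathbb Z)\le|e^{2\pi ix}-1|/4$, the sum $\sum_{t\le T}\mathrm{dist}(2\alpha Ls_t,\mathbb Z)$ has mean at most $1/64$. Markov's inequality gives (6).

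*Case (b).* Set $L=1/(2\alpha)$. Kolmogorov's maximal inequality for $\sum_{i\le t}(s_i-1)$ bounds the failure probability in (6) by $256T\rho^2/3\le1/4$. ∎

### 8.2 Proof of Theorem 3

We build a loss on which progress requires a sequence of hidden sign vectors, called keys. Holding one key reveals a weak hint about the next.

**Construction.** Let $k=\lfloor(d-1)/5\rfloor$ and let $n\ge1$ be an integer. Write $x=(z,y^0,\dots,y^4)$ with $z\in\mathbb R$ and $y^a\in\mathbb R^k$, ignoring any remaining coordinates. Put $y^{[i]}=y^{i\bmod5}$.

Draw independent uniform keys $u_1,u_2,\ldots\in\{\pm1\}^k$. Define $r_i(x)=\|y^{[i]}-u_i\|_\infty$ for $i\ge1$, and $r_0=0$. Say that $x$ *holds key $i\ge1$* if $|z-i|<1$ and $r_i(x)<1$. In that case $y^{[i]}$ has the same signs as $u_i$.

Let $\Lambda_{a,b}$ equal $0$ below $a$ and $1$ above $b$, and be linear in between. Define
$$P=\max_{i\ge1}\min\big\{1-\Lambda_{5/8,\,3/4}(|z-i|),\ \Lambda_{1/4,\,1/2}(r_i)\big\},$$
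$$\Gamma_i=1-\Lambda_{3/4,\,7/8}\Big(\min_{|j-i|\le1}\max\{r_j,|z-j|\}\Big)\qquad(i\ge1),$$
$$F_1=|z|-2(1-P)\min(z_+,n),$$
$$F_2=\sum_{a=0}^4\|y^a\|_\infty+\sum_{i\ge1}\Gamma_i\big(r_i-\|y^{[i]}\|_\infty-1\big),$$
and put $F=F_1+F_2/128$.

The functions $P$ and $\Gamma_i$ are $8$-Lipschitz in $\ell_\infty$. The function $\Gamma_i$ vanishes unless $|z-i|<15/8$, so at most four of them are nonzero near any point. The factor multiplying $\Gamma_i$ is $2$-Lipschitz and lies in $[-2,0]$. Consequently:

- $F_1$ is $19n$-Lipschitz and $F_2$ is $77$-Lipschitz;
- $|\partial_zF_2|\le64$ almost everywhere;
- $F(0)=0$ and $F\ge-2n$.

**Lemma 7.** *Every $(1/64,1/300)$-stationary point of $F$ holds a key of index at least $n$.*

*Proof.* Suppose that $x$ holds no such key. Let $U$ be the open ball of radius $1/32$ about $x$, and let $j$ be a nonnegative integer nearest to $z$.

*Case 1: $r_j\ge5/8$.* Then $j\ge1$. On $U$ we have $P=1$ and $F_1=z$. So $F$ decreases at rate at least $1/2$ in the direction of decreasing $z$.

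In the remaining cases $r_j<5/8$, which forces $j\le n-1$. Let $S=\{i\ge1:|z-i|<7/8\}$.

*Case 2: $r_i\le1/8$ for all $i\in S$.* On $U$ we have $P=0$ and $F_1=-z$. So $F$ decreases at rate at least $1/2$ in the direction of increasing $z$.

*Case 3: $r_i>1/8$ for some $i\in S$.* Then $z>0$, $|z-j|\le1/2$ and $|i-j|\le1$. Hence $\Gamma_i=1$ on $U$.

Only the indices $j-2,\dots,j+2$ affect $F$ on $U$, and they are distinct modulo $5$. The two occurrences of $\|y^{[i]}\|_\infty$ in $F_2$ cancel. Thus $F$ depends on $y^{[i]}$ only through $r_i$. Moreover, $P$ is nondecreasing in $r_i$, and every other $\Gamma_{i'}$ is nonincreasing in $r_i$ and multiplies a nonpositive factor. So $F-r_i/128$ is nondecreasing in $r_i$ on $U$.

Let $r=r_i(x)$, and move this block in the fixed unit direction $v=(u_i-y^{[i]})/r$. If $\|y'-y^{[i]}\|_\infty<1/32$ and $t>0$ is small, then
$$\|y'+tv-u_i\|_\infty\le\Big(1-\frac tr\Big)\|y'-u_i\|_\infty+\frac t{32r}\le\|y'-u_i\|_\infty-\frac t2 .$$
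So $F$ decreases along $v$ at rate at least $1/256$ throughout $U$.

In each case $x$ is not $(1/64,1/300)$-stationary. ∎

**The oracle.** Compute $DF_1$ and $DF_2$ by the chain and product rules. In every maximum or minimum, including norms, take the first active term. At a corner of $\Lambda_{a,b}$, take derivative zero.

This returns the gradient of a polynomial piece that agrees with the function at the query point. There are locally finitely many pieces, and two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So the result is the true gradient almost everywhere. The bounds $\|DF_1\|_1\le19n$ and $\|DF_2\|_1\le77$ hold everywhere.

With $\zeta\sim\mathrm{Bernoulli}(p)$, let
$$\hat g(x,\zeta)=DF_1(x)+\frac{\zeta}{128\,p}DF_2(x).$$
This oracle is unbiased almost everywhere, and $(\mathbb E\|\hat g\|_1^2)^{1/2}\le19n+p^{-1/2}$.

**Lemma 8.** *An algorithm making $T$ queries outputs a $(1/64,1/300)$-stationary point of $F$ with probability at most*
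$$\frac{4pT}{nk}+2(T+1)2^{-k/2},$$
*where the probability includes the choice of keys.*

*Proof.* We run the algorithm against a simulator that keeps an index $\ell$, initially $1$. The simulator knows all keys before $\ell$, fewer than $k/2$ bits of $u_\ell$, and nothing about later keys. It answers each query on the assumption that the query holds no key of index at least $\ell$.

Under that assumption, $P$, the $\Gamma_i$ and their derivatives are determined by the known keys. Also, $\Gamma_i$ and its derivative vanish for $i>\ell$. If $\zeta=0$, nothing more is needed. If $\zeta=1$, the simulator also needs $r_\ell$ and its derivative.

To find them, write $y=y^{[\ell]}$. Inspect the unknown bits of $u_\ell$ in decreasing order of $|y_a|$, breaking ties by index. Stop at the first $a$ with $u_{\ell,a}y_a\le0$, or when no bits remain. At such an $a$ we have $|y_a-u_{\ell,a}|=|y_a|+1$. No uninspected coordinate can exceed this value, and it can tie only if its index is larger. Thus $r_\ell$ and its derivative are determined.

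After answering, the simulator checks whether it knows at least $k/2$ bits of $u_\ell$. If so, it reads the remaining bits and increases $\ell$ by one.

Given the simulated history, all unread bits are independent and uniform. A point has at most two indices with $|z-i|<1$, so it holds a key of index at least $\ell$ with conditional probability at most $2\cdot2^{-k/2}$. Hence, outside an event of probability $2(T+1)2^{-k/2}$, this happens for no query and not for the output. The simulated and true runs then coincide.

Each inspection stops the scan with probability at least $1/2$. So the expected total number of inspected bits is at most $2pT$. Reaching $\ell>n$ takes at least $nk/2$ inspections, which has probability at most $4pT/(nk)$. If neither exceptional event occurs, Lemma 7 shows that the output is not stationary. ∎

**Rescaling.** Put
$$n=\Big\lfloor\frac{\min(\Delta/\delta,G)}{40000\,\varepsilon}\Big\rfloor,\qquad p=\Big(\frac{600\,\varepsilon}G\Big)^2,\qquad f(\theta)=19200\,\delta\varepsilon\,F\Big(\frac{\theta}{64\delta}\Big),$$
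with oracle $g(\theta,\zeta)=300\varepsilon\,\hat g(\theta/(64\delta),\zeta)$. For $C$ large enough, $n\ge1$ and $p\le1$. Moreover,
$$f(0)-\inf f\le38400\,n\delta\varepsilon\le\Delta,\qquad (\mathbb E\|g\|_1^2)^{1/2}\le300\varepsilon(19n+p^{-1/2})\le G.$$
So Assumption 1 holds. The $(\delta,\varepsilon)$-stationary points of $f$ correspond to the $(1/64,1/300)$-stationary points of $F$.

Let $T\le nk/(16p)$. The first term in Lemma 8 is at most $1/4$. Since $T+1\le k(G/\varepsilon)^3$, the second is less than $1/4$ when $d\ge C\log(G/\varepsilon)$ and $C$ is large. Some fixed sequence of keys therefore gives success probability less than $1/2$. Finally, for an absolute constant $c>0$,
$$\frac{nk}{16p}\ge c\,\frac{dG^2}{\varepsilon^3}\min\Big(\frac\Delta\delta,G\Big).\qquad∎$$
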